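\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\LL}[1]{\mathcal{L}_{#1}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\PLS}{\textsf{PLS}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\Wbest}{W_{\mathrm{best}}}

\begin{document}
\title{On the Impact of Spare Capability on Equilibrium Computation in
Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Spare Capability in Congestion Games}
\institute{}
\maketitle

\begin{abstract}
Yang, Jia, and Rinard measure the capability of a player by the size of the
programs available to that player. We show that a constant amount of spare
capability gives a way around the \PLS-hardness of computing equilibria.
Consider a symmetric congestion game with non-increasing payoffs in which a
program of size $b$ pieces together $b$ base strategies by threshold
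if-statements. Given a best-response oracle, we compute in polynomial time a
profile of programs of size at most $b+2$ from which no player gains anything
by deviating to a program of size at most $b$. The base strategies are
arbitrary. The result thus applies to every symmetric congestion game with
non-decreasing delays, provided that players may be assigned splices of three
original strategies. We then determine the complexity of the Gold and Mines
Game. With two lines, a pure Nash equilibrium and a social optimum can be found
in polynomial time. With three or more lines, the first problem is
\PLS-complete and the second is \NP-hard. Finally, for any number of lines and
concave welfare functions, one extra if-statement suffices to match the optimal
welfare in polynomial time. Whether one also suffices for equilibria remains
open.
\keywords{Congestion game \and Player capability \and Local search \and
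Resource augmentation.}
\end{abstract}

\section{Introduction}

Limits on what players can do affect both the outcomes of a game and the
difficulty of finding them. When strategies are programs, these limits form a
hierarchy indexed by program size. Such a hierarchy suggests a way to relax an
intractable equilibrium problem. A mediator may hand out programs slightly
larger than those the players can write themselves, and still insist that no
player has any profitable deviation. How much larger must the programs be for
the mediator's task to become easy?

We study this question in congestion games. These games always have a pure Nash
equilibrium (PNE)~\cite{rosenthal}, but finding one is \PLS-complete even when
the game is symmetric~\cite{fpt}. The usual relaxation ignores deviations with
a small relative gain. For general non-decreasing delays it does not help: the
problem stays \PLS-complete for every constant approximation factor~\cite{sv},
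again even in symmetric games~\cite[Theorem~4]{magniez}.

Yang, Jia, and Rinard~\cite{yjr} introduced program-size hierarchies to
congestion games. They proved that a bound on path length makes symmetric
network games \PLS-complete. They also defined the \emph{Gold and Mines Game
(GMG)}, where a program with $b-1$ if-statements steers a player along $K$
parallel lines. They placed GMG in \PLS{} and solved a two-player, two-line
family of instances in closed form. Their subsequent work~\cite{jry} solved a
similar family with unequal capabilities. Neither paper determines the
complexity of GMG.

Our main result is that two extra if-statements suffice for the mediator in all
\emph{piecewise congestion games}. These are the symmetric games with
non-increasing payoffs obtained by replacing the constants in the language of
GMG with an arbitrary set of base strategies. We call a profile a
\emph{$c$-slack equilibrium} if its programs have size at most $b+c$ and no
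player can improve with a program of size at most $b$. Our algorithm finds a
$2$-slack equilibrium with polynomially many best-response computations. It
places no restriction on how quickly payoffs fall with congestion.

The idea is as follows. A best response may raise the potential by an
exponentially small amount, but it always leaves the deviating player with two
unused if-statements. We show that unused if-statements can be passed to another
player without changing any load. Two deviations then pay for an arbitrary
one-position change in the strategy of any player. The best such change closes
an inverse-polynomial fraction of the gap to the maximum potential of the
unrestricted game.

\medskip
\noindent{\bfseries Summary of contributions:}
\begin{itemize}
\item We compute a $2$-slack equilibrium of any piecewise congestion game in
polynomial time, given a best-response oracle (Theorem~\ref{thm:main}). With
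slack $3$, the method extends to any constant number of different capability
levels (Theorem~\ref{thm:mixed}).

\item We prove that finding a PNE of GMG is \PLS-complete for every fixed
$K\ge3$, in the original model with one payoff function for gold and one for
mines. Hardness persists if the algorithm may raise each capability by a bounded
amount but must then find a PNE at the raised capabilities
(Theorem~\ref{thm:pls}).

\item We determine the slack needed to optimize social welfare in GMG with
concave welfare functions. The problem is \NP-hard for $K\ge3$
(Theorem~\ref{thm:np}), while programs of size $b+1$ matching the level-$b$
optimum can be found in polynomial time (Theorem~\ref{thm:opt}).

\item We show that on two lines no slack is needed for either problem, for any
layout and any number of players (Theorem~\ref{thm:two}).
\end{itemize}
Table~\ref{tab:summary} collects the results for GMG. We do not resolve the
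complexity of $1$-slack equilibria.

\begin{table}[tb]
\centering\small
\setlength{\tabcolsep}{7pt}
\begin{tabular}{llll}
\toprule
Lines & Slack & Equilibrium & Optimal level-$b$ welfare\\
\midrule
$K=2$ & $0$ & polynomial & polynomial\\
$K\ge3$ & $0$ & \PLS-complete & \NP-hard, even if concave\\
$K\ge3$ & $1$ & open & polynomial if concave\\
$K\ge3$ & $\ge2$ & polynomial & polynomial if concave\\
\bottomrule
\end{tabular}
\vskip.5em
\caption{Complexity of GMG with non-increasing payoffs. ``Concave'' means that
the total payoff of each site is concave in its load.}
\label{tab:summary}
\end{table}

\medskip
\noindent{\bfseries Additional related work}
Exact PNEs can be computed efficiently when the strategy spaces have special
structure, as in symmetric network games~\cite{fpt}, matroid games~\cite{arv},
and certain polyhedral generalizations~\cite{dfm,ks}. For general strategy
spaces, approximate PNEs can be computed in symmetric games with bounded
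jumps~\cite{cs}, for polynomial delays of fixed degree~\cite{cfgs}, and under
random perturbations~\cite{giann}. Those results tolerate profitable deviations,
whereas we enlarge the set of strategies that may be assigned. This is a form of
resource augmentation, which Roughgarden and Tardos~\cite{rt} used to bound the
inefficiency of selfish routing.

Several of our tools have precedents. Chien and Sinclair~\cite{cs} also prove
convergence through a geometric decrease of a potential. Vibulan J, Dhamal, and
Jain~\cite{vdj} exchange the tails of paths to balance costs in multi-stage
assignment. Berger et al.~\cite{bbgs} combine two Lagrangian optima along part
of a cycle to solve budgeted matching problems, and our
Lemma~\ref{lem:round} follows that approach.

\section{Piecewise congestion game}

We first define the game and then give the two operations on programs that our
algorithms use. We write $[T]=\{1,\dots,T\}$.

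\begin{definition}
An instance of the \emph{piecewise congestion game (PCG)} is a tuple
$G=(T,(A_t),\BB,n,(r_{t,k}),b)$ where:
\begin{itemize}
\item $[T]$ is the set of positions, and $A_t$ is a finite set of actions at
position $t$. A \emph{resource} is a pair $(t,k)$ with $k\in A_t$.
\item $\BB\subseteq A_1\times\dots\times A_T$ is the set of \emph{base
strategies}. For every resource $(t,k)$, some $\beta\in\BB$ has $\beta(t)=k$.
\item $[n]$ is the set of players.
\item $r_{t,k}:[n]\to\mathbb{Q}$ is a non-increasing payoff function, of
arbitrary sign.
\item $b\ge1$ is the capability of the players.
\end{itemize}
\end{definition}

A strategy maps each position $t$ to an action in $A_t$. It is described by a
program in the following language, where $\beta\in\BB$ and $\tau\in[T]$:
\[
\text{Program}\ \to\ \textbf{return}\ \beta(t);\ \ \big|\ \
\textbf{if}\ (t\le\tau)\ \{\textbf{return}\ \beta(t);\}\
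\textbf{else}\ \{\text{Program}\}
\]
The \emph{size} of a program is its number of return statements. We discard
unreachable branches, so a program of size $h$ is a partition of $[T]$ into $h$
nonempty intervals, called \emph{pieces}, each labeled with a base strategy. Let
$\LL{h}$ be the set of strategies with a program of size at most $h$. Since
$\LL{T}$ contains all strategies, we assume $b\le T$.

In a profile $\vs=(f_1,\dots,f_n)$, the \emph{load} $x_{t,k}$ counts the players
$i$ with $f_i(t)=k$. Player $i$ receives
$u_i(\vs)=\sum_t r_{t,f_i(t)}(x_{t,f_i(t)})$, and the social welfare is
$W(\vs)=\sum_i u_i(\vs)$. Delays are modeled as negative payoffs.

\begin{definition}
Player $i$ is \emph{unhappy} in $\vs$ if $u_i(\vs_{-i},f)>u_i(\vs)$ for some
$f\in\LL{b}$. A \emph{$c$-slack equilibrium} is a profile in $\LL{b+c}^n$ in
which no player is unhappy.
\end{definition}

The $0$-slack equilibria are the PNEs at capability $b$. For $c>0$, a player in
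a $c$-slack equilibrium may still have a better program of size greater
than~$b$.

The input lists all payoff values and, for each resource, one base strategy that
uses it. Otherwise we access $\BB$ through a \emph{best-response oracle}, which
returns a program of size at most $b$ maximizing $u_i(\vs_{-i},\cdot)$. This
oracle runs in polynomial time whenever linear functions of the resources can be
maximized over $\BB$ in polynomial time. To see this, find the best base strategy
on each of the $O(T^2)$ intervals and combine at most $b$ intervals by dynamic
programming.

Rosenthal's potential~\cite{rosenthal} is
\[
\Phi(\vs)=\sum_{t,k}\ \sum_{j=1}^{x_{t,k}} r_{t,k}(j).
\]
When one player changes strategy, $\Phi$ changes by the change in that player's
payoff. Let $\Phi^*$ be the maximum of $\Phi$ over \emph{all} profiles, with no
bound on program size. We call $\Delta(\vs)=\Phi^*-\Phi(\vs)$ the \emph{gap} of
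$\vs$.

Our first operation is a \emph{patch}, in which one player changes their action
at one position. A patch adds at most two pieces to a program. A patch with the
largest gain can be found by enumeration.

\begin{lemma}\label{lem:patch}
If $\Delta(\vs)>0$, then some patch increases $\Phi$ by at least
$\Delta(\vs)/(nT)$.
\end{lemma}
\begin{proof}
Let $x$ be the loads of $\vs$, and let $y$ be the loads of a profile with
potential $\Phi^*$. At each position $t$, both load vectors sum to $n$. We can
therefore pair each unit of surplus on an action $k$ with $x_{t,k}>y_{t,k}$ with
a unit of deficit on an action $l$ with $x_{t,l}<y_{t,l}$. This gives at most
$nT$ triples $(t,k,l)$, counted with multiplicity. Since payoffs are
non-increasing,
\[
\Delta(\vs)\le\sum_{(t,k,l)}\big(r_{t,l}(x_{t,l}+1)-r_{t,k}(x_{t,k})\big).
\]
Each summand is the gain of a patch that moves a player from $(t,k)$ to $(t,l)$.
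\qed
\end{proof}

Our second operation is a \emph{handover}. It moves pieces from a large program
to a small one and creates at most one new piece.

\begin{lemma}\label{lem:handover}
Let $P$ and $Q$ be programs of sizes $h$ and $\ell$, and let $m$ be an integer
with $\ell<m\le h$. In polynomial time we can find programs $P'$ and $Q'$ of
sizes at most $m$ and $h+\ell+1-m$ that together place the same load on every
resource as $P$ and $Q$.
\end{lemma}
\begin{proof}
Let $\tau_1<\dots<\tau_h=T$ be the right endpoints of the pieces of $P$. Let
$P_i$ follow $P$ on $[1,\tau_i]$ and $Q$ afterwards. Let $Q_i$ follow $Q$ on
$[1,\tau_i]$ and $P$ afterwards. Each pair $(P_i,Q_i)$ produces the same loads
as $(P,Q)$.

Let $\ell_i$ be the number of pieces of $Q$ that meet $(\tau_i,T]$. Then $P_i$
has size $\psi(i)=i+\ell_i$. We have $\psi(1)\le1+\ell\le m$, $\psi(h)=h\ge m$,
and $\psi(i+1)\le\psi(i)+1$. Hence $\psi(i)=m$ for some $i$. At most one piece of
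$Q$ meets both $[1,\tau_i]$ and $(\tau_i,T]$. So $Q_i$ has size at most
$(\ell-\ell_i+1)+(h-i)=h+\ell+1-m$.
\qed
\end{proof}

\section{Impact of spare capability on equilibrium computation in PCG}

In this section we scale the payoffs to integers of absolute value at most
$R\ge1$, and we set
\[
q=\lceil nT\ln(2nTR)\rceil .
\]
This number is polynomial in the input length. The gap is an integer between $0$
and $2nTR$. It therefore vanishes after shrinking $q$ times by a factor of
$1-1/(nT)$. When the gap is zero, no player is unhappy.

\begin{theorem}\label{thm:main}
In any PCG, starting from any profile of programs of size at most $b+2$, we can
compute a $2$-slack equilibrium of no smaller potential using $O(nq)$ calls to
the best-response oracle and polynomial additional time.
\end{theorem}
\begin{proof}
The algorithm repeats the following round.
\begin{enumerate}
\item If no player is unhappy, stop. Otherwise give an unhappy player $i$ a best
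response of size at most $b$.
\item If no player is unhappy, stop. Otherwise give an unhappy player $j$ a best
response of size at most $b$.
\item Find a patch with the largest gain over all players. If there is none with
positive gain, end the round. Otherwise apply it, and let $p$ be the patched
player.
\item If the program of $p$ has size greater than $b+2$, apply
Lemma~\ref{lem:handover} to the programs of $p$ and $i$ with $m=b+2$. Give $P'$
to $i$ and $Q'$ to $p$. If the program of $p$ is still too large, do the same
with $j$ in place of $i$.
\end{enumerate}

We first show that all programs have size at most $b+2$ after each round. Player
$i$ is not unhappy after Step~1, so $j\ne i$. Thus two different players have
programs of size at most $b$ after Step~2. If $p\in\{i,j\}$, the patched program
has size at most $b+2$ and Step~4 does nothing. Otherwise it has size at most
$b+4$. Consider a handover in which $p$ has size $h>b+2$ and the other player
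has size $\ell\le b$. The other player receives size at most $b+2$, and $p$
receives size at most
\[
h+\ell+1-(b+2)\le h-1 .
\]
Two handovers therefore restore the bound.

We next bound the number of rounds. Steps~1 and~2 increase $\Phi$. By
Lemma~\ref{lem:patch}, Step~3 multiplies the gap by at most $1-1/(nT)$. Step~4
changes no load, so it does not change $\Phi$. Hence at most $q$ rounds are
completed. Each round makes at most $2n$ oracle calls, and the algorithm stops
only at a $2$-slack equilibrium.
\qed
\end{proof}

\paragraph{Remark}
The number of rounds also has a polynomial bound independent of $R$. A lemma of
Goemans, reported by Radzik~\cite{radzik}, states that if $w\in\mathbb{R}^M$ and
$z_1,\dots,z_k\in\{-1,0,1\}^M$ satisfy
$0<w\cdot z_{i+1}\le\frac12\,w\cdot z_i$ for all $i<k$, then $k=O(M\log M)$. Our
gap is such an inner product, where $w$ lists the $M=n\sum_t|A_t|$ payoff
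values. It halves every $nT$ rounds, so there are $O(nTM\log M)$ rounds.

\medskip
Since $\BB$ is arbitrary, the case $b=1$ is a statement about general symmetric
congestion games.

\begin{corollary}\label{cor:general}
Consider a symmetric congestion game with non-decreasing delays, resources
ordered arbitrarily as $1,\dots,T$, and strategy set
$\mathcal S\subseteq2^{[T]}$. Suppose that linear functions can be optimized over
$\mathcal S$ in polynomial time, as is the case when $\mathcal S$ is listed
explicitly. In polynomial time we can assign to each player a set
\[
(S_1\cap[1,\tau_1])\ \cup\ (S_2\cap(\tau_1,\tau_2])\ \cup\ (S_3\cap(\tau_2,T]),
\]
with $S_1,S_2,S_3\in\mathcal S$ and $\tau_1\le\tau_2$ depending on the player,
so that no player can lower their delay by switching to a member of
$\mathcal S$.
\end{corollary}
\begin{proof}
Let $\BB$ consist of the indicator vectors of $\mathcal S$, and let
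$A_t=\{\beta(t):\beta\in\BB\}$. Maximizing and minimizing coordinate $t$ finds
$A_t$ and the required base strategies. Action $1$ pays the negated delay of
resource $t$, and action $0$ pays nothing. Apply Theorem~\ref{thm:main} with
$b=1$.
\qed
\end{proof}

\paragraph{Remark}
The assigned sets need not belong to $\mathcal S$. Requiring this would make the
problem \PLS-complete even for approximate equilibria~\cite{sv,magniez}. The
corollary is useful when splices are meaningful strategies. For example, if
$\mathcal S$ is defined by budget constraints with non-negative coefficients,
the assigned sets use at most three times each budget. If $\mathcal S$ consists
of the sets recognized by programs of size $s$ in any language where a threshold
conditional adds $\kappa$ to the size, they have programs of size $3s+2\kappa$.
In contrast, a splice of paths need not be a path. No constant additive slack
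helps in the general distance-bounded network game of~\cite{yjr}, because
subdividing every edge into $c+1$ edges makes slack $c$ useless.

\medskip
We now turn to mixed capability games~\cite{jry}, where player $i$ has their own
capability $b_i$. A $c$-slack equilibrium then gives each player $i$ a strategy
in $\LL{b_i+c}$ that no strategy in $\LL{b_i}$ improves upon. The oracle for
player $i$ optimizes over $\LL{b_i}$.

\begin{theorem}\label{thm:mixed}
If the capabilities in a PCG take $d$ different values, then a $3$-slack
equilibrium can be computed in at most $(q+1)^d$ steps, each using at most $n$
oracle calls and polynomial additional time.
\end{theorem}
\begin{proof}
Start from base strategies. In each step, give an unhappy player $i$ a best
response of size at most $b_i$. Then apply the best patch among the players $p$
with $b_p\ge b_i$, if its gain is positive. Suppose the patched player $p$ now
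has size greater than $b_p+3$. Then $p\ne i$ and this size is at most $b_p+5$. A
handover with $m=b_i+3$ leaves $i$ with size at most $b_i+3$, and $p$ with size
at most $(b_p+5)+b_i+1-(b_i+3)=b_p+3$.

Number the capability levels $1,\dots,d$ in increasing order, and let the level
of a step be the level of $i$. Consider consecutive steps that all have level at
least $k$. They do not change the strategies of players below level $k$. With
those strategies fixed, the remaining players face a congestion game with
non-increasing integer payoffs bounded by $R$. The gap of this game never
increases during these steps. By Lemma~\ref{lem:patch}, each step of level $k$
multiplies it by at most $1-1/(nT)$. Hence at most $q$ of these steps have
level~$k$.

Let $S_k$ be the total number of steps of level at most $k$, with $S_0=0$. We
have shown that $S_k\le S_{k-1}+q(S_{k-1}+1)$, so $S_d+1\le(q+1)^d$.
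\qed
\end{proof}

\paragraph{Remark}
For fixed $\varepsilon>0$, round each $b_i$ up to the next number of the form
$\lfloor(1+\varepsilon)^k\rfloor$. This leaves $O(\log T)$ levels. Arbitrary
capabilities can thus be handled in quasi-polynomially many steps, with programs
of size at most $(1+\varepsilon)b_i+3$.

\section{Gold and Mines Game}

We restate the game of~\cite{yjr} in our notation.

\begin{definition}
An instance of \emph{GMG} has $K$ lines $0,\dots,K-1$ and $T$ sites, one at each
position. Each site lies on one line and is either \emph{gold} or a \emph{mine}.
The game is the PCG in which:
\begin{itemize}
\item $A_t=\{0,\dots,K-1\}$, and $\BB$ consists of the $K$ constant functions.
\item $r_{t,k}$ is a positive function $r_g$ if line $k$ has gold at position
$t$, a negative function $r_m$ if it has a mine there, and zero otherwise.
\end{itemize}
\end{definition}

As in every PCG, we take $r_g$ and $r_m$ to be non-increasing unless stated
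otherwise. Lines without sites are interchangeable, so we may assume $K\le T+1$.
A strategy $f$ \emph{covers} the site at $t$ if that site lies on line $f(t)$.
It \emph{switches} after $t$ if $f(t)\ne f(t+1)$. Thus $\LL{b}$ consists of the
strategies with at most $b-1$ switches. Best responses take polynomial time, and
Theorem~\ref{thm:main} gives the following.

\begin{corollary}
A $2$-slack equilibrium of GMG can be computed in polynomial time, with $K$, $n$,
and $b$ all part of the input.
\end{corollary}

We next show that the game is hard without slack. The main step is to arrange
mines on three lines so that they enforce a subset-sum constraint.

\begin{lemma}\label{lem:layout}
Fix $K\ge3$ and $c\ge0$. Suppose we are given, in unary, a target $B$ and items
with integer weights $a_i\ge1$ and gold counts $g_i\ge0$. Call a set of items
\emph{exact} if its weight is $B$, and suppose that an exact set exists. In
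polynomial time we can construct a number $b$ and a layout on $K$ lines, with
$g_i$ gold sites belonging to item $i$, such that for every
$b'\in\{b,\dots,b+c\}$:
\begin{enumerate}
\item Every strategy that covers the fewest mines among those in $\LL{b'}$ covers
precisely the gold of some exact set.
\item Every exact set arises from such a strategy.
\end{enumerate}
\end{lemma}
\begin{proof}
We use two gadgets. A \emph{wall} on line $k$ is a single mine on that line. A
\emph{gate} $k\to l$ consists of $2K$ mines at consecutive positions, placed on
the lines
\[
l,\ \ (\text{each line other than }k,l),\ \ l,\quad\Big|\quad
k,\ \ (\text{each line other than }k,l),\ \ k .
\]
The bar marks the \emph{center} of the gate.

The layout begins with a wall on every line except line $0$. Each item $i$ then
receives a block consisting of, in order:
\begin{itemize}
\item a gate $0\to1$;
\item $(c+1)a_i-1$ copies of the sequence: gate $1\to2$, wall on line $1$, gate
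$2\to1$, wall on line $2$;
\item $g_i$ gold sites on line $1$;
\item a gate $1\to0$ and a wall on line $1$.
\end{itemize}
The layout ends with $c$ gates that alternate between $0\to1$ and $1\to0$,
starting with $0\to1$. We set $b=2(c+1)B+1$.

Let $\Gamma$ be the number of gates, and let $\varphi_t(k)$ count the mines of
gates that lie on line $k$ at positions up to $t$. Every gate puts two mines on
every line, so $\varphi_T(k)=2\Gamma$. By summation by parts, the number of gate
mines covered by a strategy $f$ is
\begin{equation}\label{eq:mines}
2\Gamma-\sum_{t<T}\big(\varphi_t(f(t+1))-\varphi_t(f(t))\big).
\end{equation}
At the center of a gate $k\to l$, that gate has contributed $0$ to line $k$, $2$
to line $l$, and $1$ to every other line. Everywhere else the values
$\varphi_t(\cdot)$ differ by at most one. So a switch contributes at most $2$ to
the sum in~\eqref{eq:mines}. It contributes exactly $2$ if and only if it goes
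from $k$ to $l$ at the center of a gate $k\to l$.

Call a strategy \emph{clean} if all its switches are of this kind and it covers
no wall. A strategy in $\LL{b'}$ covers at least $2\Gamma-2(b'-1)$ mines, with
equality if and only if it is clean and has exactly $b'-1$ switches.

The initial walls force a clean strategy to start on line $0$. Suppose it reaches
the block of item $i$ on line $0$. If it skips the first gate, it stays on line
$0$ throughout the block, because no other gate of the block leaves that line. If
it takes the first gate, the walls force it to take every gate of the block. It
then makes $2(c+1)a_i$ switches, covers the gold of item $i$, and returns to line
$0$. In the final $c$ gates it can make any number $j\in\{0,\dots,c\}$ of
switches.

A clean strategy thus selects a set $X$ of items and makes
$2(c+1)\sum_{i\in X}a_i+j$ switches, and every pair $(X,j)$ occurs. This number
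equals $b'-1=2(c+1)B+(b'-b)$ if and only if $X$ is exact and $j=b'-b$. Since an
exact set exists, the lower bound on mines is attained, and both claims follow.
\qed
\end{proof}

\begin{theorem}\label{thm:pls}
For every fixed $K\ge3$, finding a PNE of GMG is \PLS-complete, even if $r_g$ is
non-increasing and $r_m$ is constant. Moreover, for every fixed $c\ge0$, it is
\PLS-hard to find capabilities $b_1,\dots,b_n\in\{b,\dots,b+c\}$ together with a
PNE of the game in which player $i$ has strategy space $\LL{b_i}$.
\end{theorem}
\begin{proof}
Membership in \PLS{} was observed in~\cite{yjr}. It suffices to prove the second
statement, since the case $c=0$ gives the first. Els\"asser and
Tscheuschner~\cite{et} proved the following problem \PLS-complete: given a graph
of maximum degree five with positive integer edge weights, find a cut whose
weight cannot be increased by moving one vertex. Let $e_1,\dots,e_M$ be the edges
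of such a graph, with weights $w_1,\dots,w_M$.

We start from the standard encoding of cuts by congestion (see,
e.g.,~\cite{ggm}) and make it symmetric with tokens, as in~\cite{fpt}. All gold
shares one payoff function, so we add ballast players that make different edges
use different parts of it.

\medskip\noindent\textbf{Bundles.}
Create a \emph{role} for each vertex. For each $j\in[M]$ and side $z\in\{0,1\}$,
create $2j-1$ \emph{ballast} roles for the pair $(j,z)$. The number $n$ of
players is the number of roles. Each role has a \emph{token} item with six gold
sites, and each pair $(j,z)$ is an item with one gold site. We call all these
items \emph{ordinary}.

A vertex $v$ has one \emph{bundle} for each side $z$. It consists of the token of
$v$ and the items $(j,z)$ with $v\in e_j$. A ballast role for $(j,z)$ has one
bundle, consisting of its token and $(j,z)$. Every bundle has at most six items.

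\medskip\noindent\textbf{Weights.}
Number the ordinary items $1,\dots,\nu$, and put
\[
Z=\nu^7+1,\qquad a_i=\sum_{p=0}^{6}i^pZ^p,\qquad B=1+2\sum_{i=1}^{\nu}a_i .
\]
Write $a(X)$ for the weight of a set $X$ of ordinary items. The base-$Z$ digits
of $a(X)$ are the power sums $\sum_{i\in X}i^p$ for $p=0,\dots,6$, since each of
these is less than $Z$. If $a(X)=a(S)$ for a bundle $S$, then $|X|=|S|\le6$, and
Newton's identities give $X=S$.

For each bundle $S$, add a \emph{key} item with weight $B-a(S)$ and no gold. Each
key weighs more than $B/2$, and all ordinary items together weigh less than $B$.
An exact set therefore contains exactly one key. It follows that the exact sets
are precisely the bundles, each together with its key. All weights are polynomial
in $\nu$, so we can apply Lemma~\ref{lem:layout}.

\medskip\noindent\textbf{Payoffs.}
Define
\[
r_g(x)=1+\sum_{j:\,2j\ge x}w_j\quad(x\ge2),\qquad r_g(1)=7r_g(2).
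\]
This function is positive and non-increasing, and $r_g(2j)-r_g(2j+1)=w_j$. Let
$r_m=-H$, where $H$ exceeds $r_g(1)$ times the number of gold sites.

\medskip\noindent\textbf{Equilibria.}
Consider any capabilities in $\{b,\dots,b+c\}$ and any PNE. One mine outweighs
all the gold, so every player covers as few mines as their capability permits. By
Lemma~\ref{lem:layout}, each player covers the gold of one bundle and can deviate
to any other bundle without covering more mines.

Suppose some token is unused. There are $n$ tokens and $n$ players, so another
token is shared. A player on the shared token earns at most
$6r_g(2)+5r_g(1)<6r_g(1)$ from gold and would gain by taking a bundle with the
unused token. Hence every role is taken by exactly one player.

The bundles of the vertex players define a cut. The load on $(j,z)$ is $2j-1$
plus the number of endpoints of $e_j$ on side $z$. An endpoint of $e_j$ thus
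earns $r_g(2j)$ from that edge if it is cut, and $r_g(2j)-w_j$ otherwise. When a
vertex player switches sides, their payoff changes by exactly the change in the
weight of the cut. The cut is therefore locally optimal.
\qed
\end{proof}

\paragraph{Remark}
The second statement shows that Theorem~\ref{thm:main} cannot be strengthened to
produce an exact PNE at some nearby capability, unless every problem in \PLS{} is
solvable in polynomial time.

\medskip
Let $\Wbest(b)$ be the maximum social welfare over $\LL{b}^n$. We say that a GMG
has \emph{concave welfare} if $x\,r_g(x)$ and $x\,r_m(x)$, taken to be zero at
$x=0$, are concave on $\{0,\dots,n\}$.

\begin{theorem}\label{thm:np}
For every fixed $K\ge3$, computing $\Wbest(b)$ is \NP-hard, even with concave
welfare.
\end{theorem}
\begin{proof}
Like the corresponding proof for networks in~\cite{yjr}, ours uses the strongly
\NP-complete 3-partition problem~\cite{gj}. It asks whether $3n$ integers $a_i$
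with $B/4<a_i<B/2$ and sum $nB$ can be split into $n$ triples of sum $B$. We may
assume that some triple has sum $B$, as otherwise the answer is no.

Apply Lemma~\ref{lem:layout} with $c=0$ and $g_i=1$. Take $n$ players,
$r_g(x)=1/x$, and $r_m=-H$ with $H=3n+1$. The welfare is concave. It equals the
number of distinct gold sites covered, minus $H$ for each time a player covers a
mine. Let $\mu$ be the least number of mines covered by a strategy in $\LL{b}$.
Then $\Wbest(b)\ge3n-Hn\mu$ if and only if $n$ exact sets cover all $3n$ items.
Exact sets are triples of sum $B$, so this holds if and only if a 3-partition
exists.
\qed
\end{proof}

\section{Impact of spare capability on social welfare in GMG}

We now show that one extra if-statement overcomes the hardness in
Theorem~\ref{thm:np}. We treat welfare and potential together by considering any
objective
\[
F(\vs)=\sum_{t,k}F_{t,k}(x_{t,k}),
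\]
where each $F_{t,k}:\{0,\dots,n\}\to\mathbb{Q}$ is concave, is given as a table,
and satisfies $F_{t,k}(0)=0$.

We relax the capability bound in a layered network like the one used to represent
GMG in~\cite{yjr}. Layer $t\in\{0,\dots,T\}$ has a node $(t,k)$ for each line
$k$. We merge layer $0$ into a source and layer $T$ into a sink. From $(t-1,k)$
to $(t,k)$ there are $n$ \emph{horizontal} arcs of capacity one, the $j$-th of
which has profit $F_{t,k}(j)-F_{t,k}(j-1)$. For $0<t<T$ and $k\ne l$, there is a
\emph{vertical} arc from $(t,k)$ to $(t,l)$ with infinite capacity and no profit.

All flows below have value $n$. Let $\pi(y)$ be the profit of a flow $y$, and let
$\sigma(y)$ be its total flow on vertical arcs. Define
\begin{equation}\label{eq:lp}
\widehat F(b)=\max\{\pi(y): y\text{ is a flow with }\sigma(y)\le n(b-1)\}.
\end{equation}
This is the value of a linear program as a function of its right-hand side. It is
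therefore concave and non-decreasing for real $b\ge1$.

\begin{lemma}\label{lem:round}
For every integer $b\ge1$, we can find in polynomial time an integer flow $z$
with $\pi(z)\ge\widehat F(b)$ and $\sigma(z)\le n(b-1)+1$.
\end{lemma}
Appendix~\ref{app:round} contains the proof.

\begin{theorem}\label{thm:opt}
For any GMG and any objective $F$ as above, we can find in polynomial time a
profile $\vs\in\LL{b+1}^n$ with
\[
F(\vs)\ \ge\ \widehat F(b)\ \ge\ \max_{\vs'\in\LL{b}^n}F(\vs').
\]
\end{theorem}
\begin{proof}
A profile $\vs'\in\LL{b}^n$ gives a feasible flow for~\eqref{eq:lp} with profit
$F(\vs')$. This proves the second inequality.

For the first, decompose the flow $z$ of Lemma~\ref{lem:round} into $n$ paths
from source to sink, discarding cycles, which use only vertical arcs. The paths
define programs of total size at most $nb+1$. By concavity, any $x$ parallel
horizontal arcs have profit at most $F_{t,k}(x)$. So the objective value of these
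programs is at least $\pi(z)$.

It remains to balance the sizes without changing the loads. We maintain a set of
$k$ active programs of total size at most $kb+1$, starting with $k=n$. Suppose an
active program has size $h\ge b+2$. Then another has size $\ell\le b-1$, since
otherwise the total would be at least $kb+2$. Apply Lemma~\ref{lem:handover} to
this pair with $m=b+1$, and retire $P'$, which has size at most $b+1$. The
remaining $k-1$ programs have total size at most
\[
(kb+1)-(h+\ell)+(h+\ell-b)=(k-1)b+1 .
\]
After fewer than $n$ handovers, every program has size at most $b+1$.
\qed
\end{proof}

Taking $F=W$ describes how optimal welfare depends on capability in an arbitrary
layout. It has diminishing returns, up to a shift of one level.

\begin{corollary}
In every GMG with concave welfare, there is a concave non-decreasing function
$\widehat W$, computable in polynomial time, such that
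$\Wbest(b)\le\widehat W(b)\le\Wbest(b+1)$ for all integers $b\ge1$.
\end{corollary}

Taking $F=\Phi$ lets us combine stability with a welfare guarantee.

\begin{corollary}
In every GMG with non-increasing payoffs, we can find in polynomial time a
$2$-slack equilibrium $\vs$ whose potential is at least that of every profile in
$\LL{b}^n$. In particular:
\begin{enumerate}
\item If all sites are gold and $r_g(x)=x^{-\alpha}$ with $0\le\alpha<1$, any
profile with this potential guarantee has $W(\vs)\ge(1-\alpha)\Wbest(b)$.
\item If all sites are mines and $-r_m$ is a polynomial of degree at most $p$
with non-negative coefficients, any such profile has
$|W(\vs)|\le(p+1)\,|\Wbest(b)|$.
\end{enumerate}
\end{corollary}
\begin{proof}
Non-increasing payoffs make each term of $\Phi$ concave. Apply
Theorem~\ref{thm:opt} to $\Phi$, and start the algorithm of
Theorem~\ref{thm:main} from the result. Comparing sums with integrals gives
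$W\le\Phi\le W/(1-\alpha)$ in the first case and
$|\Phi|\le|W|\le(p+1)|\Phi|$ in the second. Both bounds follow by comparing $\vs$
with a profile that attains $\Wbest(b)$.
\qed
\end{proof}

\section{Case study: two lines}

The games solved in~\cite{yjr,jry} have two lines, two players, and an
alternating layout. For equal capabilities, we show that the first of these
restrictions alone makes the game tractable. The reason is that the feasible
loads have a simple description.

Let $x_t\in\{0,\dots,n\}$ be the load on line $1$ at position $t$. Define
\[
U_t=\sum_{\tau<t}\max(x_{\tau+1}-x_\tau,0),\qquad
D_t=\sum_{\tau<t}\max(x_\tau-x_{\tau+1},0),
\]
so that $x_t=x_1+U_t-D_t$.

\begin{lemma}\label{lem:two}
For $K=2$, the sequence $(x_t)$ arises from a profile in $\LL{b}^n$ if and only
if
\[
\begin{cases}
U_T\le nm\ \text{ and }\ D_T\le nm & \text{when } b=2m+1,\\
x_1+U_T\le nm\ \text{ and }\ n-x_1+D_T\le nm & \text{when } b=2m.
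\end{cases}
\]
\end{lemma}
\begin{proof}
Upward and downward switches alternate. A strategy is therefore in $\LL{2m+1}$
if and only if it has at most $m$ switches in each direction. It is in $\LL{2m}$
if and only if it has at most $m$ maximal segments on each line. The players
together make at least $U_T$ upward and $D_T$ downward switches, so summing over
the players proves necessity.

For sufficiency, we use a wrap-around assignment like that of
McNaughton~\cite{mcn}. Put player $i$ on line $1$ at position $t$ if and only if
$(D_t,\,x_1+U_t]$ contains an integer congruent to $i$ modulo $n$. This interval
has length $x_t\le n$, so the loads are correct. Only one of its endpoints moves
at each step. The following quantities for player $i$ are thus the numbers of
integers congruent to $i$ in the stated intervals:
\[
\begin{array}{ll@{\qquad}ll}
\text{upward switches:} & (x_1,\,x_1+U_T], &
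\text{segments on line }1\text{:} & (0,\,x_1+U_T],\\
\text{downward switches:} & (0,\,D_T], &
\text{segments on line }0\text{:} & (x_1-n,\,D_T].
\end{array}
\]
Such an interval of length at most $nm$ contains at most $m$ integers from each
residue class.
\qed
\end{proof}

\begin{theorem}\label{thm:two}
For GMG with $K=2$, a PNE and a profile attaining $\Wbest(b)$ can each be computed
with $O(n^4T^2)$ arithmetic operations. This holds even if the payoff functions
are not monotone.
\end{theorem}
\begin{proof}
Both $\Phi$ and $W$ are sums over $t$ of functions of $x_t$. We maximize either
one subject to the conditions of Lemma~\ref{lem:two} by dynamic programming over
the states $(t,x_1,x_t,U_t)$. There are $O(n^3T^2)$ states, each with $n+1$
transitions. The proof of the lemma converts the optimal loads into a profile. A
maximizer of $\Phi$ over $\LL{b}^n$ is a PNE.
\qed
\end{proof}

\paragraph{Interpretation}
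With two lines, players can take turns making the required switches at no extra
cost. With three lines, a player on line $0$ must spend an extra switch to
relieve one who alternates between lines $1$ and $2$. Lemma~\ref{lem:layout} uses
this cost to make items indivisible, which leads to hardness.
Lemma~\ref{lem:handover} shows that the cost is never more than one piece, which
is why a constant amount of spare capability is enough.

\appendix
\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

\begin{proof}
Put $N=n(b-1)$. Compute an optimal solution $y^*$ of~\eqref{eq:lp} and an optimal
dual multiplier $\lambda\ge0$ for the constraint $\sigma\le N$. Call a flow
\emph{$\lambda$-optimal} if it maximizes $\pi-\lambda\sigma$ over all flows. By
linear programming duality, $y^*$ is $\lambda$-optimal, and $\sigma(y^*)=N$ if
$\lambda>0$.

Paths and cycles below may traverse arcs in either direction. We identify them
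with their signed incidence vectors and extend $\pi$ and $\sigma$ linearly.

\medskip\noindent\textbf{Step 1: Reduction to one cycle.}
If a $\lambda$-optimal flow is not integral, its fractional arcs contain a cycle.
A small amount of flow can be pushed around this cycle in either direction, so
pushing does not change $\pi-\lambda\sigma$. Push until some arc becomes
integral, and repeat. Starting from $y^*$ and always choosing a direction that
does not increase $\sigma$, we obtain an integer $\lambda$-optimal flow $y^-$.
Always choosing a direction that does not decrease $\sigma$ gives another, $y^+$.
Both round each coordinate of $y^*$ up or down, and
$\sigma(y^-)\le\sigma(y^*)\le\sigma(y^+)$.

If $\lambda=0$, take $z=y^-$. If $\lambda>0$ and $\sigma(y^+)=N$, take $z=y^+$.
In the remaining case, $\lambda>0$ and $\sigma(y^-)\le N<\sigma(y^+)$.

The circulation $y^+-y^-$ has entries in $\{-1,0,1\}$, so it decomposes into
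arc-disjoint simple cycles. Adding any subset of them to $y^-$ gives a feasible
flow. The value of $\pi-\lambda\sigma$ is at most zero on each cycle, and these
values sum to zero, so all of them are zero. Adding the cycles one at a time, we
find an integer $\lambda$-optimal flow $y$ and a simple cycle $C$ such that $y+C$
is feasible and $\sigma(y)\le N<\sigma(y+C)$. With $j=N-\sigma(y)$, we have
\[
0\le j<\sigma(C),\qquad \pi(C)=\lambda\sigma(C),\qquad
\widehat F(b)=\pi(y)+\lambda j .
\]

\medskip\noindent\textbf{Step 2: Closing a subpath.}
Call a subpath $P$ of $C$ \emph{level} if its two ends lie in the same layer. We
allow $P$ to be a single node or all of $C$. Given a level subpath, add it to
$y$. If its ends differ, also add one unit on the vertical arc from its last node
to its first. The result is a feasible integer flow $y_P$ with
\[
\pi(y_P)=\pi(y)+\pi(P),\qquad \sigma(y_P)\le\sigma(y)+\sigma(P)+1 .
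\]
Since $y$ is $\lambda$-optimal, every level subpath satisfies
\begin{equation}\label{eq:level}
\pi(P)\le\lambda\,(\sigma(P)+1).
\end{equation}

\medskip\noindent\textbf{Step 3: Choosing the subpath.}
We claim that there are level subpaths $P$ and $P'$ that differ in one vertical
arc and satisfy $\sigma(P)=j$ and $\sigma(P')=j+1$.

Let $v$ be a node of $C$ in its leftmost layer $t_0$, and let $w$ be one in its
rightmost layer $t_1$. Since $\pi(C)>0$, the cycle contains a horizontal arc, so
$t_0<t_1$. Split $C$ into a path $C_1$ from $v$ to $w$ and a path $C_2$ from $w$
to $v$. Regard arcs as unit segments, and interpolate the layer index and
$\sigma$ linearly along them. We draw two curves in the strip
$[t_0,t_1]\times\mathbb{R}$:
\begin{align*}
p_1\in C_1&\ \mapsto\ \big(\mathrm{layer}(p_1),\ \sigma(C_1[v,p_1])\big),\\
p_2\in C_2&\ \mapsto\ \big(\mathrm{layer}(p_2),\
j+\tfrac12-\sigma(C_2[p_2,v])\big).
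\end{align*}
At $v$, on the left boundary, the first curve is below the second. At $w$, on the
right boundary, it is above the second, because $\sigma(C)>j+\frac12$. The two
curves therefore meet.

The first curve is made of horizontal and vertical unit edges with endpoints in
$\mathbb{Z}^2$. The second is made of such edges with endpoints in
$\mathbb{Z}\times(\mathbb{Z}+\frac12)$. Horizontal edges of different curves
cannot meet. Any other two edges that meet share a point that is an endpoint of
one of them and the midpoint of the other, the latter being vertical. So we can
choose $p_1$ and $p_2$ in the same layer, one a node and the other the midpoint
of a vertical arc, with
\[
\sigma(C_2[p_2,v])+\sigma(C_1[v,p_1])=j+\tfrac12 .
\]
Consider the part of $C$ from $p_2$ through $v$ to $p_1$. Removing its half arc
and completing its half arc give two level subpaths, whose $\sigma$-values are
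$j$ and $j+1$ in some order. This proves the claim. Such a pair can be found by
enumerating the subpaths of $C$.

\medskip\noindent\textbf{Step 4: The final flow.}
The complement of $P'$ in $C$ is a level subpath with $\sigma$-value
$\sigma(C)-j-1$. By~\eqref{eq:level}, its profit is at most
$\lambda(\sigma(C)-j)$. Vertical arcs have no profit, so
\[
\pi(P)=\pi(P')\ge\lambda\sigma(C)-\lambda(\sigma(C)-j)=\lambda j .
\]
The flow $z=y_P$ thus satisfies $\pi(z)\ge\pi(y)+\lambda j=\widehat F(b)$ and
$\sigma(z)\le\sigma(y)+j+1=N+1$.
\qed
\end{proof}

\end{document}
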